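# A SHORT PROOF OF THE WANG–XU CONVERGENCE THEOREMS FOR VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu gave two algorithms of Tseng type for finding a fixed point of a nonexpansive mapping that also solves a monotone Lipschitz variational inequality in a Hilbert space. If such a point exists and the parameters stay away from the ends of their ranges, the first algorithm converges weakly and the second strongly. We give a short, self-contained proof of both theorems. The common solutions are described by one family of affine inequalities, and these are the limit of the one-step estimate for the algorithms. Separate arguments for the two problems are therefore unnecessary.

## 1. INTRODUCTION

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $\mathcal H$. We are given a monotone, $\kappa$-Lipschitz mapping $A:C\to\mathcal H$, with $\kappa>0$, and a nonexpansive mapping $S:C\to C$. Thus, for all $x,y\in C$,
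$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le\kappa\|x-y\|,\qquad \|Sx-Sy\|\le\|x-y\|.$$
The problem is to approximate a point of $\Omega:=\operatorname{Fix}(S)\cap \operatorname{VI}(A;C)$, that is, a point $p\in C$ with
$$Sp=p\quad\text{and}\quad\langle Ap,z-p\rangle\ge0\qquad(\forall z\in C).\tag{1.1}$$

Takahashi and Toyoda [17] treated (1.1) for inverse strongly monotone $A$. Nadezhkina and Takahashi [7, 8] reached the monotone Lipschitz case by means of Korpelevich's extragradient step [4]. Wang and Xu [19] used Tseng's step [18] instead. From $x_n\in C$ and a stepsize $\lambda_n$, they compute
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad w_n=SP_C\big(y_n-\lambda_n(Ay_n-Ax_n)\big),\tag{1.2}$$
where $P_C$ is the metric projection onto $C$. Their weak convergence theorem concerns the iteration that averages $x_n$ and $w_n$, and their strong convergence theorem concerns its hybrid version.

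The main task in both theorems is to show that a weak cluster point $p$ of $(x_n)$ solves (1.1). After obtaining $x_n-w_n\to0$ and $x_n-y_n\to0$, the proof in [19] divides in two.

* For $S$, further estimates give $P_C(y_n-\lambda_n(Ay_n-Ax_n))-x_n\to0$ and then $Sx_n-x_n\to0$. The demiclosedness principle yields $Sp=p$.
* For $A$, one constructs elements of $(A+N_C)y_n$ that tend to zero, where $N_C$ is the normal cone, and applies Rockafellar's theorem [12] that $A+N_C$ is maximal monotone.

The simplest route we know in the literature replaces Rockafellar's theorem by a passage to the limit in the projection inequality, followed by Minty's lemma [6]; see, for example, the proof of [5, Theorem 1]. This still leaves two arguments. The general convergence principles of [2, 3, 15] take the required property of cluster points as a hypothesis, which must then be verified for the mappings involved.

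We replace the two arguments by one. For any $\lambda>0$, a point $p\in C$ solves (1.1) exactly when
$$\|p-Sv\|^2+2\lambda\langle Av,p-v\rangle\le\|p-v\|^2\qquad(\forall v\in C).\tag{1.3}$$
The usual estimate for (1.2) compares $w_n$ with a solution. The same computation compares $w_n$ with $Sv$ for an arbitrary $v\in C$, and (1.3) is then its limit. The two further estimates for $S$, the demiclosedness principle and the separate limit argument for $A$ all drop out. Moreover, (1.3) is affine in $p$, so it also shows that $\Omega$ is closed and convex.

The ingredients have known sources. Taken separately, the two parts of (1.3) are Minty's inequality [6] and the definition of an attractive point of Takahashi and Takeuchi [16]. The cancellation of squares that permits a weak limit also underlies Opial's proof of demiclosedness [11]. The expansion in Lemma 2.1 is that of Tseng [18] and Solodov and Svaiter [13] (see also [15, Lemma 2.9]), and leaving the comparison point free is customary in complexity estimates [10]. Our contribution is to carry the free point through $S$ as well and to identify the limit by the joint inequality (1.3). We have not seen this done elsewhere.

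Section 2 contains three lemmas. Sections 3 and 4 deduce all the assertions of [19, Theorems 3.1 and 4.1] from them, using only elementary Hilbert space facts.

## 2. PRELIMINARIES AND NOTATION

Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $\omega_w(x_n)$ is the set of weak limits of subsequences of $(x_n)$. For a bounded sequence this set is nonempty, and the sequence converges weakly if the set is a singleton. Closed convex sets are weakly closed, and the norm is weakly lower semicontinuous.

If $K$ is nonempty, closed and convex, $x\in\mathcal H$ and $v\in K$, then
$$\langle x-P_Kx,\,v-P_Kx\rangle\le0,\tag{2.1}$$
or equivalently
$$\|P_Kx-v\|^2\le\|x-v\|^2-\|x-P_Kx\|^2.\tag{2.2}$$

**Lemma 2.1.** *For $x\in C$ and $\lambda>0$, put $y=P_C(x-\lambda Ax)$ and $w=SP_C(y-\lambda(Ay-Ax))$. Then, for every $v\in C$,*
$$\|w-Sv\|^2+2\lambda\langle Av,y-v\rangle+(1-\kappa^2\lambda^2)\|x-y\|^2\le\|x-v\|^2.\tag{2.3}$$
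*In particular, for every $q\in\Omega$,*
$$\|w-q\|^2+(1-\kappa^2\lambda^2)\|x-y\|^2\le\|x-q\|^2.\tag{2.4}$$

*Proof.* Let $e=\lambda(Ax-Ay)$. By (2.1) and monotonicity,
$$\langle x-y-e,y-v\rangle=\langle x-\lambda Ax-y,y-v\rangle+\lambda\langle Ay,y-v\rangle\ge\lambda\langle Av,y-v\rangle.$$
Also $\|w-Sv\|\le\|P_C(y+e)-v\|\le\|y+e-v\|$ and $\|e\|\le\kappa\lambda\|x-y\|$. Hence
$$\begin{aligned}\|x-v\|^2-\|w-Sv\|^2&\ge\|x-v\|^2-\|y+e-v\|^2\\&=\|x-y\|^2-\|e\|^2+2\langle x-y-e,y-v\rangle\\&\ge(1-\kappa^2\lambda^2)\|x-y\|^2+2\lambda\langle Av,y-v\rangle.\end{aligned}$$
For (2.4), take $v=q$ and use $Sq=q$ and $\langle Aq,y-q\rangle\ge0$. ∎

**Lemma 2.2.** *Fix $\lambda>0$. A point $p\in C$ belongs to $\Omega$ if and only if it satisfies (1.3). Consequently, $\Omega$ is closed and convex.*

*Proof.* If $p\in\Omega$ and $v\in C$, then $\|p-Sv\|\le\|p-v\|$ and $\langle Av,p-v\rangle\le\langle Ap,p-v\rangle\le0$. This gives (1.3).

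Conversely, assume (1.3). The choice $v=p$ gives $Sp=p$. The choice $v=p+t(z-p)$, with $z\in C$ and $0<t\le1$, gives $2\lambda\langle Av,p-z\rangle\le t\|p-z\|^2$. Letting $t\to0$, we obtain $\langle Ap,p-z\rangle\le0$.

Finally, $\|p\|^2$ cancels in (1.3), so each $v$ imposes a continuous affine inequality on $p$. ∎

**Lemma 2.3.** *Assume that $\Omega\ne\emptyset$ and that $(\lambda_n)$ lies in a compact subinterval of $(0,1/\kappa)$. Let $(x_n)$ be a bounded sequence in $C$, and define $y_n,w_n$ by (1.2). If $x_n-w_n\to0$, then $\omega_w(x_n)\subseteq\Omega$.*

*Proof.* For $q\in\Omega$ we have $\|x_n-q\|^2-\|w_n-q\|^2\to0$, so (2.4) gives $x_n-y_n\to0$.

Let $p\in\omega_w(x_n)\subseteq C$, and pass to a subsequence along which $x_n\rightharpoonup p$ and $\lambda_n\to\lambda>0$. Fix $v\in C$. In (2.3), discard the third term, which is nonnegative. Replacing $w_n$ and $y_n$ by $x_n$, and $\lambda_n$ by $\lambda$, changes the other terms by $o(1)$, since all the sequences are bounded. Thus
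$$\|x_n-Sv\|^2-\|x_n-v\|^2+2\lambda\langle Av,x_n-v\rangle\le o(1).$$
The left side is a continuous affine function of $x_n$, so it converges to its value at $p$. This proves (1.3), and $p\in\Omega$ by Lemma 2.2. ∎

## 3. WEAK CONVERGENCE THEOREM

The first algorithm starts from $x_0\in C$ and uses parameters $\alpha_n\in(0,1)$ and $\lambda_n\in(0,1/\kappa)$. With $w_n$ as in (1.2), it sets
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nw_n.\tag{3.1}$$

**Theorem 3.1** ([19, Theorem 3.1]). *With $C$, $A$ and $S$ as in Section 1, assume that*

(a) $\Omega\neq\emptyset$;

(b) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;

(c) $0<\liminf\lambda_n\le\limsup\lambda_n<1/\kappa$.

*Then the iterates (3.1) have the following properties.*

(i) *They are Fejér monotone with respect to $\Omega$, that is, $\|x_{n+1}-q\|\le\|x_n-q\|$ for all $q\in\Omega$ and $n\ge0$.*

(ii) $\omega_w(x_n)\subseteq\Omega$.

(iii) *The strong limit $x^*=\lim P_\Omega x_n\in\Omega$ exists, and $x_n\rightharpoonup x^*$.*

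*Proof.* (i) Let $q\in\Omega$. By (2.4), $\|w_n-q\|\le\|x_n-q\|$, and so
$$\begin{aligned}\|x_{n+1}-q\|^2&=(1-\alpha_n)\|x_n-q\|^2+\alpha_n\|w_n-q\|^2-\alpha_n(1-\alpha_n)\|x_n-w_n\|^2\\&\le\|x_n-q\|^2-\alpha_n(1-\alpha_n)\|x_n-w_n\|^2.\end{aligned}$$

(ii) By (i), $(x_n)$ is bounded and $\|x_n-q\|$ converges. The last display and (b) therefore give $x_n-w_n\to0$, and Lemma 2.3 applies.

(iii) We use the standard Cauchy estimate for projections of a Fejér monotone sequence (cf. [1, 17]). By Lemma 2.2 we may put $p_n=P_\Omega x_n$ and $d_n=\|x_n-p_n\|$. For $m\ge n$, (2.2) and (i) give
$$\|p_m-p_n\|^2\le\|x_m-p_n\|^2-d_m^2\le d_n^2-d_m^2.$$
Hence $(d_n)$ is nonincreasing and $(p_n)$ is Cauchy, with a limit $x^*\in\Omega$. If $x_{n_k}\rightharpoonup p$, then $p\in\Omega$ by (ii), and (2.1) yields
$$\|p-x^*\|^2=\lim_{k\to\infty}\langle x_{n_k}-p_{n_k},\,p-p_{n_k}\rangle\le0.$$
Here the first factor converges weakly and the second strongly. Thus $\omega_w(x_n)=\{x^*\}$, and $x_n\rightharpoonup x^*$. ∎

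## 4. STRONG CONVERGENCE THEOREM

The second algorithm starts from $x_0\in C$ and uses parameters $\alpha_n\in(0,1]$ and $\lambda_n\in(0,1/\kappa)$. With $w_n$ as in (1.2), it sets
$$\begin{cases}z_n=(1-\alpha_n)x_n+\alpha_nw_n,\\ C_n=\{u\in C:\|z_n-u\|\le\|x_n-u\|\},\\ Q_n=\{u\in C:\langle x_n-u,x_n-x_0\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{4.1}$$
With Lemma 2.3 available, only the usual geometry of the hybrid method [2, 9, 14] remains, and we give it in full. The conditions $\alpha_n<1$ and $\limsup\alpha_n<1$ of [19] are not needed.

**Theorem 4.1** (cf. [19, Theorem 4.1]). *With $C$, $A$ and $S$ as in Section 1, assume that*

(a) $\Omega\neq\emptyset$;

(b) $\liminf\alpha_n>0$;

(c) $0<\liminf\lambda_n\le\limsup\lambda_n<1/\kappa$.

*Then the iterates (4.1) have the following properties.*

(i) *They are defined for all $n$.*

(ii) $\|x_n-x_0\|\le\|x_{n+1}-x_0\|\le\|P_\Omega x_0-x_0\|$.

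(iii) $\omega_w(x_n)\subseteq\Omega$.

(iv) $x_n\to P_\Omega x_0$.

*Proof.* (i) Suppose that $x_n\in C$ is defined and $\Omega\subseteq Q_n$. This holds for $n=0$, since $Q_0=C$. Each of $C_n$ and $Q_n$ is cut out of $C$ by a continuous affine inequality, so both are closed and convex. By (2.4) and convexity of the norm, $\Omega\subseteq C_n$. Thus $C_n\cap Q_n\supseteq\Omega\neq\emptyset$ and $x_{n+1}$ is defined. Inequality (2.1), with $K=C_n\cap Q_n$ and $x=x_0$, gives $\Omega\subseteq Q_{n+1}$, which completes the induction.

(ii) Put $x^*=P_\Omega x_0$, $r=\|x^*-x_0\|$ and $r_n=\|x_n-x_0\|$. The inequality defining $Q_n$ can be written as $\|u-x_n\|^2\le\|u-x_0\|^2-r_n^2$. Since $x_{n+1}$ and $x^*$ lie in $Q_n$, we have for every $n$
$$\|x_{n+1}-x_n\|^2\le r_{n+1}^2-r_n^2,\qquad\|x^*-x_n\|^2\le r^2-r_n^2.\tag{4.2}$$
In particular, $r_n\le r_{n+1}\le r$.

(iii) By (ii), $(x_n)$ is bounded and $(r_n)$ converges. From $x_{n+1}\in C_n$ and (4.2),
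$$\alpha_n\|w_n-x_n\|=\|z_n-x_n\|\le\|z_n-x_{n+1}\|+\|x_{n+1}-x_n\|\le2\|x_{n+1}-x_n\|\to0.$$
So $x_n-w_n\to0$ by (b), and Lemma 2.3 applies.

(iv) Choose $p\in\omega_w(x_n)$. Since $p\in\Omega$, weak lower semicontinuity gives $r\le\|p-x_0\|\le\lim r_n$. The second inequality in (4.2) now shows that $x_n\to x^*$. ∎

**Remark 4.2.** The proofs use (1.2) only through (2.3) and the fact that $y_n,w_n\in C$. Inequality (2.3) also holds for the Korpelevich step $w=Su$, where $u=P_C(x-\lambda Ay)$. Indeed, with $y$ and $e$ as in Lemma 2.1, apply (2.2) to the projection defining $u$ and then (2.1) to the projection defining $y$:
$$\begin{aligned}\|x-v\|^2-\|u-v\|^2-2\lambda\langle Ay,y-v\rangle&\ge\|x-u\|^2+2\lambda\langle Ay,u-y\rangle\\&\ge\|x-y\|^2+\|y-u\|^2+2\langle e,y-u\rangle\\&\ge\|x-y\|^2-\|e\|^2.\end{aligned}$$
The assumptions on $A$ and $S$ turn this into (2.3). Hence Theorems 3.1 and 4.1 hold, under the same hypotheses and with the same proofs, for the algorithms of Nadezhkina and Takahashi [7, 8].
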